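# Geometry of Forward Processes: Gaussian Noise Gives the Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask how straight the path between data and noise can be made by changing the forward process of a score-based generative model. We allow every continuous family of Markov kernels and measure its path in Wasserstein distance. Our main result is that in high dimension nothing improves on Gaussian diffusion with a scalar rescaling. It holds, with the exact constant, for every data distribution whose norm and noisy log-likelihood concentrate, when the orientation of the data is unknown. For kinetic energy and whitened data, it holds even if the forward process contains $o(d^2)$ learned bits. We also determine the distance between this optimum and the geodesic. For data within distance $w$ of the Gaussian, the smallest worst-case length is asymptotically $w\sqrt{\log(\sqrt d/w)}$ as $d\to\infty$ and then $w/\sqrt d\to0$, and ordinary diffusion attains it. Finally, in no dimension $d\ge2$ does any forward process stay within a constant factor of the geodesic.

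## 1. Introduction

Score-based (or diffusion) models generate data by reversing a process that turns data into noise (Ho et al., 2020; Song et al., 2021). The standard forward process adds Gaussian noise. Many alternatives have been proposed, including blurring (Hoogeboom & Salimans, 2023), Lévy noise (Yoon et al., 2023), general interpolants (Lipman et al., 2023; Albergo et al., 2023) and learned forward processes (Bartosh et al., 2024). A recurring aim is a straighter path between data and noise.

Ghimire et al. (2023) gave a geometric account of these models. Noising and generation traverse one curve in Wasserstein space, the *gradient-flow-path* of the KL divergence, and large sampling steps fail because they leave this curve. They also identified the constant-rate gradient-flow-path with the geodesic from data to noise. That identification fails already for anisotropic Gaussian data, but it raises basic questions. How much longer than the geodesic is the gradient-flow-path? Could another kind of noise follow the geodesic, or at least take a shorter route? How much would it have to know about the data?

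We answer these questions for the class of all continuous forward processes. Our contributions are listed below. Proofs not given in the main text are in the appendix.

1. We prove that in high dimension rescaled Gaussian diffusion is the shortest forward process, separately for each regular data distribution in an unknown orientation (Theorem 2). For whitened data, $o(d^2)$ learned bits cannot lower its kinetic energy.

2. We bound the length of the gradient-flow-path for all data (Theorem 1). We then show that no forward process improves even the leading constant of this bound (Theorem 3).

3. We prove that in every dimension $d\ge2$, every forward process has an unbounded ratio of path length to geodesic distance (Theorem 4).

## 2. Related Works

The closest work is by Shaul et al. (2023), who minimized kinetic energy over the Gaussian paths $a_tX+b_tZ$. Our Proposition 1 is their optimal path in geometric form. Theorem 2 is a converse that removes the restriction to Gaussian paths. Ikeda et al. (2025) related the Wasserstein speed of the forward process to generation accuracy and singled out the geodesic as the ideal protocol. Brešar & Mijatović (2025) showed that the Ornstein–Uhlenbeck process is hard to beat among a class of diffusions, and Lovas & Nagy (2026) revisited this comparison for superlinear drifts. The criterion of Brešar and Mijatović is mixing time. Khrulkov et al. (2023) conjectured that the probability flow *map* is an optimal transport, which Lavenant & Santambrogio (2022) disproved. Our subject is the *path of marginals*.

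The gradient flow structure is due to Jordan et al. (1998) and was developed by Ambrosio et al. (2008). Otto & Villani (2000) used the length of the flow to bound Wasserstein distance, and our Lemma 1 rests on a pointwise relative of their HWI inequality. Square-root-logarithmic length bounds for Euclidean gradient flows of quadratics appear in Gupta et al. (2021). We also use two classical ideas. Rotation invariance produces Gaussians in high dimension (Diaconis & Freedman, 1987), and capacity-achieving codes undergo an abrupt transition under Gaussian noise (Merhav et al., 2010).

## 3. Preliminaries

### 3.1 Notations

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let the data distribution $\rho$ have finite second moment. We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt d$. Mutual information is denoted by $\mathrm{MI}$. The symbol $o_P(1)$ denotes a term tending to zero in probability as $d\to\infty$, in the norm $\|\cdot\|$ for vectors.

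The *length* and *kinetic energy* of a path $(\nu_t)_{t\in[0,1]}$ of probability measures are

$$
\mathcal L=\sup\sum_jW_2(\nu_{t_j},\nu_{t_{j+1}}),\qquad
\mathcal E=\sup\sum_j\frac{W_2^2(\nu_{t_j},\nu_{t_{j+1}})}{t_{j+1}-t_j},
$$

with suprema over partitions of $[0,1]$. We have $W_2^2(\nu_0,\nu_1)\le\mathcal L^2\le\mathcal E$, with equality for a constant-speed geodesic. Equivalently, $\mathcal E$ is the least value of $\int_0^1\!\int|v_t|^2d\nu_t\,dt$ over velocity fields that generate the path (Ambrosio et al., 2008, Chapter 8).

### 3.2 Wasserstein Gradient Flow

For independent $X\sim\rho$ and $Z\sim\gamma$, let $\mu_s$ be the law of

$$X_s=e^{-s}X+\sqrt{1-e^{-2s}}\,Z .$$

This is the gradient-flow-path. Put $f_s=d\mu_s/d\gamma$, $H(s)=\mathrm{KL}(\mu_s\|\gamma)$ and $I(s)=\int|\nabla\log f_s|^2d\mu_s$. We use the following standard facts (Ambrosio et al., 2008, Chapter 11; Bakry et al., 2014, Chapter 5). The path has velocity $-\nabla\log f_s$ and speed $\sqrt{I(s)}$. Moreover $H(\infty)=0$ and

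$$
H'=-I,\qquad e^{2s}I(s)\text{ is nonincreasing},\qquad \frac{d}{ds}W_2^2(\mu_s,\gamma)\le-2H(s)\ \text{ a.e.}\tag{1}
$$

In particular, $H$ is convex. We write the length of the path as $\sqrt d\,\Theta(\rho)$, where

$$\Theta(\rho)=\int_0^\infty\sqrt{I(s)/d}\;ds .$$

With $a=e^{-s}$ and $b=\sqrt{1-a^2}$, Tweedie's formula gives $\nabla\log f_s(X_s)=\mathbb E[aX-a^2Z/b\mid X_s]$. By Jensen's inequality,

$$
I(s)\le\frac{\max(d,\mathbb E|X|^2)}{e^{2s}-1}.\tag{2}
$$

Since $\int_0^\infty(e^{2s}-1)^{-1/2}ds=\pi/2$, we have $\Theta\le\pi/2$ whenever $\mathbb E|X|^2=d$. We also use the inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ of Talagrand (1996).

### 3.3 Forward Processes

A *forward process* is a family of Markov kernels $K=(K_t)_{t\in[0,1]}$ on $\mathbb R^d$ such that, for every $x$, we have $K_0(x,\cdot)=\delta_x$ and $t\mapsto K_t(x,\cdot)$ is weakly continuous. Here $K_t(x,\cdot)$ is the law at time $t$ of the corrupted version of $x$. No semigroup property is required. The definition covers nonlinear diffusions, jump processes, masking at random times, blurring, processes with hidden momentum, and interpolants.

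We write $\mathcal L(K,\rho)$ and $\mathcal E(K,\rho)$ for the length and energy of the path $(\rho K_t)$. Both are set to $+\infty$ if the path does not end at $\gamma$.

A positive integrable function $q$ on $(0,\infty)$ defines a *schedule* $t=\int_0^sq\big/\int_0^\infty q$, which plays the role of the acceleration $\beta_t$ of Ghimire et al. (2023). It makes diffusion a forward process with energy

$$
\mathcal E=\int_0^\infty q(s)\,ds\int_0^\infty\frac{I(s)}{q(s)}\,ds.\tag{3}
$$

## 4. Forward Diffusion as Approximate Geodesic

We first show that the gradient-flow-path is never much longer than the geodesic.

**Theorem 1.** *Let $w>0$ and $\Lambda=\max\{0,\log(\sqrt d/w)\}$. There is a schedule, depending only on $w/\sqrt d$, under which diffusion from any $\rho$ with $W_2(\rho,\gamma)\le w$ satisfies*

$$\mathcal L^2\le\mathcal E\le w^2\big(\Lambda+\log(\Lambda+10)+12\big).$$

*Proof.* We have $\mathbb E|X|^2\le(\sqrt d+w)^2$. If $w\ge\sqrt d$, take $q=(e^{2s}-1)^{-1/2}$. Then (2) and (3) give $\mathcal E\le\pi^2w^2$.

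Suppose $w<\sqrt d$. Then (2) gives $I(s)\le2d/s$, and (1) gives

$$
\int_0^\infty sI(s)\,ds=\int_0^\infty H(s)\,ds\le\frac{w^2}2.\tag{4}
$$

Put $T=\Lambda+10$ and $s_0=w^2/(dT)$. Since $I$ is nonincreasing, (4) implies $I(T)\le w^2/T^2$. Take

$$
q(s)=(s_0s)^{-1/2}\ \text{ on }(0,s_0],\qquad q(s)=1/s\ \text{ on }(s_0,T],\qquad q(s)=e^{T-s}/T\ \text{ on }(T,\infty).
$$

Then $\int q\le2\Lambda+2\log T+3$. The three intervals contribute at most $4w^2/T$, $w^2/2$ and $w^2/T$ to $\int I/q$. Hence

$$\mathcal E\le w^2\big(\Lambda+\log T+\tfrac32\big)\big(1+\tfrac{10}T\big)\le w^2(\Lambda+\log T+12).\qquad\square$$

**Remark 1.1.** The logarithm counts the scales of noise that the path must visit. Theorem 3 will show that this elementary bound has the best leading constant that any forward process can achieve.

## 5. Gaussian Noise as Shortest Forward Process

Normalize the data so that $\mathbb E|X|^2=d$. The gradient-flow-path then has constant second moment, and it can be shortened a little by shrinking the intermediate samples.

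**Proposition 1** (Rescaled diffusion; cf. Shaul et al., 2023). *Let $\mathbb E|X|^2=d$ and $\Theta=\Theta(\rho)$. Define*

$$\alpha(s)=\int_0^s\sqrt{I(u)/d}\;du,\qquad c(s)=\frac{\cos(\Theta/2)}{\cos(\alpha(s)-\Theta/2)}.$$

*Under a suitable schedule, the process $c(s)X_s$ satisfies $\mathcal L^2\le\mathcal E\le4d\sin^2(\Theta/2)$. The same process achieves this for every rotation of $\rho$.*

*Proof.* The case $\rho=\gamma$ is trivial, and otherwise $I>0$. Let $v_s=-\nabla\log f_s$. The second moment of $\mu_s$ is constant, so $\int\langle x,v_s\rangle d\mu_s=0$. The rescaled path has velocity $\dot cx+cv_s(x)$ at the point $cx$, with mean square $d(\dot c^2+c^2\dot\alpha^2)$. This is $d$ times the squared speed of the planar curve with polar coordinates $(c,\alpha)$. That curve is a chord of the unit circle, of length $2\sin(\Theta/2)$, and we traverse it at constant speed. Finally, rotating $\rho$ does not change $I$. $\square$

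Our main theorem says that no other modification helps. Call a sequence of data distributions $\rho=\rho_d$ *regular* if $\mathbb E|X|^2=d$ and, for every fixed $s>0$,

$$
\mathbb E\big||X|^2-d\big|=o(d),\qquad \mathbb E\big|\log f_s(X_s)-H(s)\big|=o(d).\tag{5}
$$

The second condition is the asymptotic equipartition property for the noisy data. Define the *effective rank*

$$r=d^2\big/\operatorname{tr}\big[(\mathbb EXX^\top)^2\big]\in[1,d].$$

Whitened data have $r=d$.

Some restriction on the designer's knowledge is necessary, since a designer who knows $\rho$ can use the geodesic. We let the designer know everything except the orientation. The actual data distribution is $\rho^U=U_\#\rho$, where $U$ is a Haar-distributed orthogonal matrix. The forward process may depend measurably on a learned parameter $M$, which takes values in a standard Borel space and can be correlated with $U$.

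**Theorem 2.** *Let $\rho$ be regular, let $\Theta=\Theta(\rho)$, and fix $\varepsilon>0$.*

*(a) If $\mathrm{MI}(U;M)=o(dr)$, then for any forward processes $K^M$, with probability tending to one,*

$$\mathcal E(K^M,\rho^U)\ge\big(4\sin^2(\Theta/2)-\varepsilon\big)\,d .$$

*(b) If $r\to\infty$, then for any forward processes $K$ not depending on $U$, with probability tending to one,*

$$\mathcal L(K,\rho^U)\ge\big(2\sin(\Theta/2)-\varepsilon\big)\sqrt d .$$

*Rescaled diffusion attains both bounds.*

**Remark 2.1.** Part (a) covers every process whose learned parameters fit in $o(dr)$ bits, regardless of the training data or algorithm. Part (b) covers every data-dependent time change of a fixed process, since length does not depend on the schedule.

**Remark 2.2.** Regularity requires neither a density nor smoothness. Given the normalization, it holds in each of the following cases.

- The data consist of i.i.d. blocks of fixed dimension. This is the law of large numbers.
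- The coordinates form a stationary ergodic sequence. This is the ergodic theorem together with the Shannon–McMillan–Breiman theorem for densities (Barron, 1985).
- The data have Poincaré constant $C_P=o(d)$. Indeed, $\operatorname{Var}|X|^2\le4C_Pd$ and $\operatorname{Var}\log f_s(X_s)\le\max(C_P,1)I(s)$.

**Remark 2.3.** We have $2\sin(\Theta/2)\ge0.9\,\Theta$ on $[0,\pi/2]$. So, up to $o(\sqrt d)$, no process in part (b) shortens the ordinary gradient-flow-path by more than ten percent.

## 6. Insights, Connections, Discussion

### 6.1 Why is Gaussian noise optimal?

The proof has two parts. First, in the coordinates of the data, a corruption designed without knowledge of the orientation has the form $aX+bZ$. Here $Z$ is Gaussian and independent of $X$, and $a,b$ are random scalars. Learning $o(dr)$ bits adds only a negligible error and a component in a subspace of dimension $o(r)$, which can be projected away.

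Second, we must exclude shortcuts obtained by mixing different noise levels. Under (5), the log-likelihood of a sample tells how much of the gradient-flow-path remains to be traveled. We prove that this remaining length cannot decrease faster than the sample moves. Up to rescaling, almost all the mass must therefore travel the whole path.

### 6.2 How much learning is needed to do better?

The condition $o(dr)$ cannot be replaced by $O(dr)$. Let $\rho=\mathcal N(0,\Sigma)$, where $\Sigma$ has three fixed, distinct, positive eigenvalues $\lambda_i$ with equal multiplicities and average one. Then $\rho$ is regular and $r\asymp d$.

The number $\Theta$ is the length of the curve $s\mapsto3^{-1/2}\big(\sqrt{1+(\lambda_i-1)e^{-2s}}\big)_{i\le3}$ on the unit sphere of $\mathbb R^3$. The distance between its endpoints is $W_2(\rho,\gamma)/\sqrt d$. The three coordinate functions are linearly independent, so the curve is not an arc of a great circle. Hence $2\sin(\Theta/2)>W_2(\rho,\gamma)/\sqrt d$.

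Let $M$ be the point nearest to $U$ in an $\eta$-net of the orthogonal group in operator norm. There is such a net with at most $(3/\eta)^{d^2}$ points. Move $x$ along the segment to $M\Sigma^{-1/2}M^\top x$. The resulting law is within $O(\eta\sqrt d)$ of $\gamma$, and we finish by diffusion. By Theorem 1, dividing the time suitably between the two stages gives

$$\sqrt{\mathcal E}\le W_2(\rho,\gamma)+O\big(\eta\sqrt{\log(1/\eta)}\big)\sqrt d .$$

For small fixed $\eta$, this beats Gaussian noise using $O(d^2)$ bits.

### 6.3 Minibatch Optimal Transport

Another way to straighten the path is to pair data and noise within a batch (Pooladian et al., 2023). For batch size $n$, the law of a randomly chosen pair $(X,Z)$ is at most $n\,\rho\otimes\gamma$. Talagrand's inequality, applied conditionally on $X$, gives a Gaussian $\tilde Z$ independent of $X$ with $\mathbb E|Z-\tilde Z|^2\le2\log n$.

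If $n=e^{o(d)}$, then $(1-t)X+tZ=(1-t)X+t\tilde Z+o_P(1)$. For regular data, apply Lemma 1 of the appendix to optimal couplings of consecutive times $j/m$. Summing and letting $m\to\infty$ shows that the length is at least $(2\sin(\Theta/2)-o(1))\sqrt d$. Subexponential batches therefore cannot beat rescaled diffusion.

## 7. Challenges with Straighter Paths

We now turn to guarantees that hold for all data. Let $\mathcal L^*_d(\theta)$ and $\mathcal E_d^*(\theta)$ be the infima over all forward processes $K$ of

$$
\sup_{W_2(\rho,\gamma)\le\theta\sqrt d}\mathcal L(K,\rho)
\qquad\text{and}\qquad
\sup_{W_2(\rho,\gamma)\le\theta\sqrt d}\mathcal E(K,\rho).
$$

These definitions involve no regularity assumption and no random rotation. The geodesics have energy at most $\theta^2d$.

**Theorem 3.** *For every $\varepsilon>0$, every sufficiently small $\theta>0$, and all $d\ge d_0(\varepsilon,\theta)$,*

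$$(1-\varepsilon)\,\theta^2d\log\frac1\theta\ \le\ \mathcal L_d^*(\theta)^2\ \le\ \mathcal E_d^*(\theta)\ \le\ (1+\varepsilon)\,\theta^2d\log\frac1\theta .$$

*Ordinary diffusion achieves the upper bound.*

**Remark 3.1.** The hard data consist of blocks of noisy codewords, each close to its decoding threshold. Each block moves at almost constant speed and then stops, which makes (4) almost an equality. The blocks stop at many different scales of noise, and Theorem 2 prevents any process from treating these scales simultaneously.

High dimension is not needed to rule out a constant-factor approximation of the geodesic.

**Theorem 4.** *Let $d\ge2$. There is no forward process $K$ and finite constant $\kappa$ such that $\mathcal L(K,\rho)\le\kappa\,W_2(\rho,\gamma)$ for all $\rho$ with finite second moment.*

## 8. Conclusion

The gradient-flow-path is generally not a geodesic. In high dimension, however, it is the shortest path available without substantial knowledge of the data, up to a scalar rescaling. We computed the optimum for each regular distribution and the sharp worst-case gap to the geodesic.

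These results concern length and kinetic energy, and they do not bound the number of score evaluations. Theorem 2 leaves room for processes that exploit a known basis, such as the frequency structure of images. It also does not cover mixtures whose components have different entropy rates.

## A. Proof of Theorems

### A.1 Gaussian Noise as Shortest Forward Process

It suffices to prove Theorem 2 along a further subsequence of any given subsequence of dimensions. By (1) and (2), the functions $H/d$ are convex, nonincreasing and bounded by $-\frac12\log(1-e^{-2s})$. We may therefore assume that they converge pointwise on $(0,\infty)$ to a convex function $h$.

Let $\iota$ be minus the left derivative of $h$, and set $h(\infty)=\iota(\infty)=0$. Convexity gives $I/d\to\iota$ almost everywhere. By (2) and dominated convergence, $\Theta(\rho_d)\to\int_0^\infty\sqrt\iota$. In this subsection $\Theta$ denotes this limit. We assume $\Theta>0$, since otherwise there is nothing to prove.

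Call a sequence of random vectors $Y$ *planar with coefficients $(a,b)$* if $a^2+b^2\le4$ and

$$Y=aX+bZ+o_P(1)$$

for some independent $X\sim\rho$ and $Z\sim\gamma$. The random scalars $a,b$ may depend on $X$ and $Z$ in any way.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are a constant $C$ and a continuous function $\Phi$ from the disc of radius $2$ to $[-2,2]$ with the following properties. First,*

$$\Phi(1,0)-\Phi(0,1)\ge2\sin(\Theta/2)-3\varepsilon .$$

*Second, if $Y$ and $Y'$ are planar with coefficients $(a,b)$ and $(a',b')$, then under any coupling,*

$$\Phi(a,b)-\Phi(a',b')\le\|Y-Y'\|+C\|Y-Y'\|^2+o_P(1).$$

*Proof.* **Step 1: the size of the score.** Fix $0<u<s$, and realize $(X_{s-u},X_s)$ along the Ornstein–Uhlenbeck process. Given $X_s=y$, the law of $X_{s-u}$ has density $f_{s-u}/f_s(y)$ with respect to $\mathcal N(e^{-u}y,(1-e^{-2u})\mathrm{Id})$. Its mean differs from $e^{-u}y$ by $e^u(1-e^{-2u})\nabla\log f_s(y)$.

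The KL divergence of any law from an isotropic Gaussian is at least the squared difference of the means divided by twice the variance. This gives the reverse local log-Sobolev inequality (Bakry et al., 2014):

$$
\mathbb E[\log f_{s-u}(X_{s-u})\mid X_s]-\log f_s(X_s)\ge\frac{e^{2u}-1}2\,|\nabla\log f_s(X_s)|^2 .
$$

By (5), the left side divided by $d$ tends to $h(s-u)-h(s)$ in $L^1$. Since $u$ can be arbitrarily small,

$$
d^{-1}|\nabla\log f_s(X_s)|^2\le\iota(s)+o_P(1).\tag{6}
$$

**Step 2: two noise levels.** For $|c|<1$, let $\mu^c$ be the law of $cX+\sqrt{1-c^2}Z$, let $f^c=d\mu^c/d\gamma$, and put $s(c)=-\log|c|$. Up to reflection, $\mu^c$ is $\mu_{s(c)}$. The function

$$\log f^c(y)+\frac{c^2}{2(1-c^2)}|y|^2$$

is the logarithm of a Laplace transform, so it is convex.

Fix $\lambda<1$ and $c,c'\in[-\lambda,\lambda]$. Let $V\sim\mu^c$ and $V'\sim\mu^{c'}$ be coupled arbitrarily. Since $\mathbb E[f^c(V')/f^{c'}(V')]=1$, Markov's inequality and (5) give

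$$d^{-1}\log f^c(V')\le h(s(c'))+o_P(1).$$

Also $d^{-1}\log f^c(V)=h(s(c))+o_P(1)$. Using the tangent inequality for the convex function above at $V$, and then (6), we obtain

$$
h(s(c))-h(s(c'))\le\sqrt{\iota(s(c))}\,\|V-V'\|+\frac{\|V-V'\|^2}{2(1-\lambda^2)}+o_P(1).\tag{7}
$$

**Step 3: from entropy to arc length.** The convex function $h$ tends to zero, so it is strictly decreasing wherever it is positive. The function $v\mapsto\iota(h^{-1}(v))^{-1/2}$ on $(0,h(0+))$ is monotone, and the substitution $v=h(s)$ shows that its integral is $\Theta$.

Approximate this function from below by a smooth, nonnegative, compactly supported function with integral at least $\Theta-\varepsilon$. Let $g$ be the primitive of the approximation with $g(0)=0$. Then $g$ is nondecreasing, $0\le g\le\Theta$, and

$$g'(h(s))\sqrt{\iota(s)}\le1\quad\text{for all }s .$$

Choose $\lambda$ so close to one that $g(h(s(\lambda)))\ge\Theta-\varepsilon$.

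In (7) we have $\iota(s(c))\le(1-\lambda^2)^{-1}$ and $\|V-V'\|\le2+o_P(1)$. Monotonicity of $g$ and Taylor's formula therefore give

$$
g(h(s(c)))-g(h(s(c')))\le\|V-V'\|+C_1\|V-V'\|^2+o_P(1),\tag{8}
$$

where $C_1$ depends only on $g$ and $\lambda$.

**Step 4: random angles.** Define the continuous function $\vartheta(\omega)=g(h(s(\lambda\cos\omega)))$. Let $(X,Z)$ and $(X',Z')$ be the pairs in the planar representations of $Y$ and $Y'$. Put

$$Q_\omega=X\cos\omega+Z\sin\omega,\qquad Q'_{\omega'}=X'\cos\omega'+Z'\sin\omega',\qquad\Delta=\|Q_\omega-Q'_{\omega'}\| .$$

Take a further independent $G\sim\gamma$. For fixed angles, apply (8) to $V=\lambda Q_\omega+\sqrt{1-\lambda^2}G$ and $V'=\lambda Q'_{\omega'}+\sqrt{1-\lambda^2}G$. Their laws are $\mu^{\lambda\cos\omega}$ and $\mu^{\lambda\cos\omega'}$, and $\|V-V'\|\le\Delta$. Thus

$$
\vartheta(\omega)-\vartheta(\omega')\le\Delta+C_1\Delta^2+o_P(1).\tag{9}
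$$

With probability tending to one, the four vectors $X,Z,X',Z'$ have $\|\cdot\|$-norm at most $2$. On that event $\Delta$ is Lipschitz in the angles, with a constant independent of $d$. A union bound over an arbitrarily fine finite net shows that (9) holds uniformly in $(\omega,\omega')$. It therefore holds for random angles.

**Step 5: the radius.** Write $(a,b)=R(\cos\omega,\sin\omega)$ and $\alpha=\vartheta(\omega)-\Theta/2\in[-\pi/4,\pi/4]$, with primes for $Y'$. Define

$$\Phi(a,b)=(R-\varepsilon)_+\sin\alpha .$$

The first property follows from $\vartheta(0)\ge\Theta-\varepsilon$ and $\vartheta(\pi/2)=0$.

By (5), $\|Q_\omega\|\to1$ in probability uniformly in $\omega$, and likewise for $Q'_{\omega'}$. Hence $\|Y-Y'\|=D+o_P(1)$, where

$$D^2=(R-R')^2+RR'\Delta^2 .$$

From (9) and Taylor's formula, $\sin\alpha-\sin\alpha'\le\Delta\cos\alpha+C_2\Delta^2+o_P(1)$. Therefore

$$
\Phi(a,b)-\Phi(a',b')\le|R-R'||\sin\alpha|+(R'-\varepsilon)_+\big(\Delta\cos\alpha+C_2\Delta^2\big)+o_P(1).
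$$

If $D>\varepsilon/2$, the left side is at most $4\le16D^2/\varepsilon^2$. If $R'\le\varepsilon$, the right side is at most $D+o_P(1)$. In the remaining case, $R'-\varepsilon\le\sqrt{RR'}$ and $RR'\ge\varepsilon^2/2$. The Cauchy–Schwarz inequality then bounds the right side by $D+4C_2D^2/\varepsilon^2+o_P(1)$. $\square$

Next we show that forward processes produce planar vectors. Fix an integer $m$ and deterministic times $0=t_0\le\dots\le t_m\le1$, which may depend on $d$. Let $\bar K_t^M$ be $K_t^M$ followed by the nearest-point projection onto the ball $\{\|y\|\le2\}$. Let $\nu_j$ be the image of $\rho^U\bar K_{t_j}^M$ under $U^\top$.

**Lemma 2.** *Suppose that $\mathrm{MI}(U;M)=o(dr)$. On an extension of the probability space, there are a $\sigma$-field $\mathcal F\supseteq\sigma(U,M)$, an $\mathcal F$-measurable orthogonal projection $P$ of corank $o(d)$, and random vectors $Y_0,\dots,Y_m$ such that $Y_j$ has conditional law $\nu_j$ given $\mathcal F$, and each $PY_j$ is planar.*

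*Proof.* Write $\mathrm{MI}(U;M)=\beta dr$ with $\beta\to0$, and let $n=\lfloor\sqrt\beta\,r\rfloor+1$. Run $n$ rounds of the following experiment. In each round and for each $j$, use fresh randomness to draw

$$X\sim\rho,\qquad x=UX,\qquad y\sim\bar K^M_{t_j}(x,\cdot),\qquad Y=U^\top y,$$

and record $(X,x,y,Y)$. Let $\mathcal H_i$ consist of $M$ and the records of the first $i$ rounds.

Let $\mathbb P$ be the law of this experiment. Let $\mathbb P_0$ be its law when $U$ and $M$ are made independent with the same marginals. By data processing, the KL divergence between the laws of $\mathcal H_n$ under $\mathbb P$ and $\mathbb P_0$ is at most $\beta dr$. By the chain rule, there is a round $i$ whose conditional KL divergence given $\mathcal H_{i-1}$ has expectation at most $\beta dr/n\le\sqrt\beta\,d$.

Fix this $i$. Let $\mathcal F=\sigma(U,\mathcal H_{i-1})$, and let $\mathcal S$ be the span of all vectors $X,Y$ recorded before round $i$. Then

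$$\dim\mathcal S\le k:=2(m+1)\sqrt\beta\,r .$$

Let $P$ be the projection onto $\mathcal S^\perp$. Fix $j$, let $(X,x,y,Y)$ be its record in round $i$, and set $Y_j=Y$. Its conditional law given $\mathcal F$ is $\nu_j$.

We use the conditioning property of Haar matrices (see Rangan et al., 2019). Suppose one observes products $Uv$ or $U^\top v$, choosing each $v$ from past observations and independent randomness. These observations determine $U$ on a subspace. Conditionally on them, $U$ is a uniformly distributed isometry between the orthogonal complements of that subspace and its image. This follows by induction from the invariance of Haar measure.

Let $\Pi$ be the projection onto $(\mathcal S+\mathbb RX)^\perp$. Under $\mathbb P_0$, condition on $(\mathcal H_{i-1},X,x,y)$. Then $|\Pi Y|$ is determined, and the direction of $\Pi Y$ is uniform in the range of $\Pi$. With a fresh $G\sim\gamma$, define

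$$Z^\circ=(G-\Pi G)+|\Pi G|\,\frac{\Pi Y}{|\Pi Y|},$$

or $Z^\circ=G$ if $\Pi Y=0$. Under $\mathbb P_0$, the vector $Z^\circ$ is standard Gaussian and independent of $(\mathcal H_{i-1},X)$. Under both laws, almost surely,

$$
Y\in\mathcal S+\mathbb RX+\mathbb RZ^\circ.\tag{10}
$$

We now work under $\mathbb P$. By data processing, the conditional law of $Z^\circ$ given $(\mathcal H_{i-1},X)$ has expected KL divergence from $\gamma$ at most $\sqrt\beta\,d$. Talagrand's inequality, applied conditionally, gives $Z\sim\gamma$ independent of $(\mathcal H_{i-1},X)$ with $\mathbb E\|Z-Z^\circ\|^2\le2\sqrt\beta$.

Both $X$ and $Z$ are independent of $\mathcal S$. Hence $\mathbb E\|Z-PZ\|^2\le k/d$, and by Cauchy–Schwarz,

$$
\mathbb E\|X-PX\|^2=d^{-1}\,\mathbb E\operatorname{tr}\big[(\mathrm{Id}-P)\,\mathbb EXX^\top\big]\le\sqrt{k/r}.
$$

It follows that $PX=X+o_P(1)$ and $PZ^\circ=Z+o_P(1)$.

By (10), $PY=aPX+bPZ^\circ$ for some scalars $a,b$. The Gram matrix of $PX$ and $PZ^\circ$, divided by $d$, tends to the identity in probability. Since $\|PY\|\le2$, we have $a^2+b^2\le4+o_P(1)$. Projecting $(a,b)$ onto the disc of radius $2$ gives the planar representation. $\square$

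**Proof of Theorem 2.** Take $\Phi$ and $C$ from Lemma 1 for an arbitrarily small $\varepsilon$. Let $(a_j,b_j)$ be the coefficients of $PY_j$. Since $PY_0=X+o_P(1)$, we have $(a_0,b_0)\to(1,0)$ in probability.

Add a last vector $Y_{m+1}$, a standard Gaussian independent of $\mathcal F$ and projected onto the ball. Then $PY_{m+1}$ is planar with coefficients $(a_{m+1},b_{m+1})=(0,1)$. Put $\Phi_j=\mathbb E[\Phi(a_j,b_j)\mid\mathcal F]$ and

$$
w_j=\frac{W_2(\rho^UK^M_{t_j},\rho^UK^M_{t_{j+1}})}{\sqrt d}\quad(j<m),\qquad w_m=\frac{W_2(\rho^UK^M_{t_m},\gamma)}{\sqrt d}.
$$

Given $\mathcal F$, couple $Y_j$ and $Y_{j+1}$ optimally. Then draw the variables in each planar representation from their conditional law given $\mathcal F$ and the corresponding vector. This preserves the law of each representation. Rotations and the projections used are 1-Lipschitz, so

$$\mathbb E\big[\|PY_j-PY_{j+1}\|^2\mid\mathcal F\big]\le w_j^2 .$$

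The error term in Lemma 1 can be taken in $[0,4]$, so it tends to zero in $L^1$. Taking conditional expectations gives

$$
\Phi_j-\Phi_{j+1}\le w_j+Cw_j^2+o_P(1),\qquad0\le j\le m.\tag{11}
$$

*Part (a).* Take $t_j=j/m$. Since $4\sin^2(\Theta/2)\le2$, only the event $\{\mathcal E\le2d\}$ needs attention. On this event,

$$w_m=0,\qquad\sum_jw_j\le\sqrt{\mathcal E/d},\qquad\sum_jw_j^2\le2/m .$$

Summing (11) gives, on the same event,

$$2\sin(\Theta/2)-3\varepsilon\le\sqrt{\mathcal E/d}+2C/m+o_P(1).$$

Taking $\varepsilon$ small and then $m$ large proves (a).

*Part (b).* Here the process could make its progress at different times for different $U$. We show that one partition works for almost all $U$.

There is no parameter $M$, so in Lemma 2 we have $n=1$, $P=\mathrm{Id}$, $\mathcal F=\sigma(U)$ and $Z=Z^\circ$. By the construction of $Z^\circ$, we may take

$$a=\frac{\langle x,y\rangle}{\sqrt d\,|x|},\qquad b=\sqrt{\|y\|^2-a^2},$$

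with $a=0$ if $x=0$. These depend only on $(x,y)$. Define

$$
\varphi_t(x)=\int\Phi(a,b)\,\bar K_t(x,dy),\qquad F_t(U)=\int\varphi_t(Ux)\,\rho(dx),\qquad\bar F_t=\mathbb EF_t(U).
$$

Then $\Phi_j=F_{t_j}(U)$ for $j\le m$. Weak continuity of $K$ makes $\bar F_t$ continuous in $t$, and $\bar F_0\to\Phi(1,0)$.

We claim that $\sup_t\operatorname{Var}F_t(U)\to0$. Let $x,x'$ be nonzero vectors, and let $c$ be the cosine of their angle. By the Funk–Hecke formula, conditional expectation between the directions of $Ux$ and $Ux'$ multiplies spherical harmonics of degree $l$ by a normalized Gegenbauer polynomial evaluated at $c$. Laplace's formula expresses this number as $\mathbb E(c+\mathrm i\sqrt{1-c^2}\,\xi)^l$, where $\xi$ is a coordinate of a uniform point on $S^{d-2}$ (Atkinson & Han, 2012, Chapter 2). For $l\ge1$, its modulus is at most $|c|+(d-1)^{-1/2}$. Since $|\varphi_t|\le2$,

$$\big|\operatorname{Cov}\big(\varphi_t(Ux),\varphi_t(Ux')\big)\big|\le4\big(|c|+(d-1)^{-1/2}\big).$$

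The covariance vanishes if $x$ or $x'$ is zero. For independent $X,X'\sim\rho$ we have $\mathbb E\langle X,X'\rangle^2=d^2/r$, so their cosine tends to zero in probability. Integrating over $x,x'$ proves the claim.

Let $\ell=2\sin(\Theta/2)-4\varepsilon$, which is positive for small $\varepsilon$. After passing to a subsequence, one of the following cases holds for all $d$.

*Case 1: $\bar F_1>\bar F_0-\ell$.* Then $F_1(U)\ge\Phi(0,1)+\varepsilon-o_P(1)$. Apply (11) with $j=m$ and $t_m=1$. It shows that $\rho^UK_1\ne\gamma$ with probability tending to one, and then $\mathcal L=\infty$.

*Case 2: $\bar F_1\le\bar F_0-\ell$.* Let $t_j$ be the first time at which $\bar F_t=\bar F_0-j\ell/m$. By the claim and (11), we have $\ell/m\le w_j+Cw_j^2+o_P(1)$ for $j<m$. Hence $w_j\ge\ell/m-C\ell^2/m^2-o_P(1)$, and

$$\mathcal L/\sqrt d\ge\ell-C\ell^2/m-o_P(1).$$

Taking $\varepsilon$ small and then $m$ large proves (b). $\square$

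### A.2 Challenges with Straighter Paths

**Proof of Theorem 3.** The upper bound follows from Theorem 1. For the lower bound, we construct regular data with a long gradient-flow-path and apply Theorem 2(b).

**Step 1: one code.** Put $\mathsf C(s)=-\frac12\log(1-e^{-2s})$ and fix $s^*>0$. By the coding theorem for the Gaussian channel (Shannon, 1959), there are codes on the sphere of radius $\sqrt k$ in $\mathbb R^k$, with $\exp(k\mathsf C(s^*)+o(k))$ words, for which a uniform codeword $X$ can be decoded from $X_{s^*}$ with vanishing error probability. Fano's inequality and data processing give

$$\mathrm{MI}(X;X_s)=k\mathsf C(s^*)+o(k),\qquad0<s\le s^*.$$

Multiply $X$ by an independent random sign. This centers it and changes the mutual information by at most $\log2$.

Since $|X|^2=k$, we have $H(s)=k\mathsf C(s)-\mathrm{MI}(X;X_s)$. As $H$ is nonnegative and nonincreasing, $H(s)/k\to(\mathsf C(s)-\mathsf C(s^*))_+$ for all $s>0$. Convexity then gives

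$$
\frac{I(s)}k\longrightarrow\frac{\mathbf 1\{s<s^*\}}{e^{2s}-1},\qquad s\ne s^*.\tag{12}
$$

By (2), this convergence can be passed through all the length integrals below.

**Step 2: many codes.** Fix $\eta\in(0,1/2)$ and let $\theta$ be small. Put $J=\lfloor\eta^{-1}\log(\eta^2/(7\theta^2))\rfloor$. For $1\le j\le J$, define

$$
s_j=e^{-\eta j},\qquad\tau_j=\eta s_j,\qquad u_j=\frac1{e^{2s_j}-1},\qquad p_j=\frac{\theta^2}{Ju_j\tau_j^2}.
$$

Since $1/u_j\le7s_j$ and $s_j\ge7\theta^2/\eta^2$, we have $p_j\le1/J$.

Let $\rho_*$ be a product measure on $\mathbb R^k$ with $J$ blocks. Block $j$ has dimension $\lfloor p_jk\rfloor$. Its law is that of the code in Step 1 with $s^*=s_j+\tau_j$, already diffused for time $s_j$. The remaining coordinates are standard Gaussian. Then $\rho_*$ is centered and has second moment $k$.

The distance of each block from the Gaussian is at most the length of its remaining path. By (12),

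$$
\limsup_{k\to\infty}\frac{W_2^2(\rho_*,\gamma)}k\le\sum_jp_j\Big(\int_0^{\tau_j}\frac{dt}{\sqrt{e^{2(s_j+t)}-1}}\Big)^2<\sum_jp_ju_j\tau_j^2=\theta^2 .
$$

For $t\le\tau_j$ we have

$$\frac1{e^{2(s_j+t)}-1}\ge u_j\,\frac{s_j}{s_j+t}\,e^{-2t}\ge e^{-3\eta}u_j .$$

Fisher information adds over blocks. So for almost every $t$, the Fisher information along the diffusion of $\rho_*$ satisfies

$$\lim_{k\to\infty}\frac{I(t)}k\ge e^{-3\eta}\,\frac{\theta^2}J\sum_{j:\,\tau_j>t}\tau_j^{-2}.$$

For $t\in[\tau_J,\eta\tau_1]$, the intervals $[\tau_j,e^\eta\tau_j]$ with $\tau_j>t$ cover $[e^\eta t,e^\eta\tau_1]$. Hence

$$
\sum_{j:\,\tau_j>t}\tau_j^{-2}\ge\frac1\eta\int_{e^\eta t}^{e^\eta\tau_1}\frac{d\tau}{\tau^3}\ge\frac{e^{-2\eta}(1-\eta^2)}{2\eta t^2}\ge\frac{e^{-3\eta}}{2\eta t^2}.
$$

Take square roots and integrate over this range of $t$. Since $\eta J\sim2\log(1/\theta)$ as $\theta\to0$,

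$$
\liminf_{k\to\infty}\Theta(\rho_*)\ge e^{-3\eta}\,\theta\,\frac{\eta(J-1)+\log\eta}{\sqrt{2\eta J}}\sim e^{-3\eta}\,\theta\sqrt{\log(1/\theta)} .
$$

For every sufficiently small $\theta$, we can therefore fix $k$ such that $W_2(\rho_*,\gamma)\le\theta\sqrt k$ and $\Theta(\rho_*)\ge e^{-4\eta}\theta\sqrt{\log(1/\theta)}$.

**Step 3: all forward processes.** Let $\rho_d$ be the product of $\lfloor d/k\rfloor$ copies of $\rho_*$, padded with Gaussian coordinates. It is regular by the law of large numbers. It is centered with bounded covariance, so $r\to\infty$. Also $\Theta(\rho_d)\to\Theta(\rho_*)$, and every rotation of $\rho_d$ is within $\theta\sqrt d$ of $\gamma$.

Apply Theorem 2(b) to a sequence of forward processes that nearly attain $\mathcal L_d^*(\theta)$. This gives

$$
\liminf_{d\to\infty}\frac{\mathcal L_d^*(\theta)}{\sqrt d}\ge2\sin\Big(\tfrac12e^{-4\eta}\theta\sqrt{\log(1/\theta)}\Big).
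$$

Since $2\sin(x/2)\sim x$ as $x\to0$ and $\eta$ is arbitrary, the theorem follows. $\square$

**Proof of Theorem 4.** Suppose that $K$ and $\kappa$ exist. Then $\rho K_1=\gamma$ for all $\rho$. Taking $\rho=\gamma$ also shows that $\gamma K_t=\gamma$ for all $t$. Below, $c$ and $C$ are positive constants depending only on $d$.

**Step 1: random data and a test function.** Fix a small $\varepsilon>0$. Points have zero $H^1$ capacity when $d\ge2$. So there are an integer $q\ge2$ and a smooth function $\psi:\mathbb R^d\to[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/q$, with

$$\int\big(\psi+|\nabla\psi|^2\big)\,dx\le\varepsilon .$$

Fix an integer $n\ge\sup|\nabla\psi|^2/\varepsilon$. For $1\le j\le n$ put $p_j=\beta q^{2j}$, where $\beta$ makes the sum equal to one.

Tile $[0,1]^d$ by blocks of side $\delta$, where $1/\delta$ is an integer. Give each block an independent label $j$ with probability $p_j$, and cut it into cells of side $\ell_j=\delta q^{-j}$. Replace the Gaussian mass of each cell by one atom of the same mass, at a point drawn independently from $\gamma$ conditioned on that cell. Leave $\gamma$ unchanged outside the cube.

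The resulting random measure $\rho$ has mean $\gamma$, even conditionally on the labels. With $A=\sum_jp_j\ell_j^2=n\beta\delta^2$, it satisfies $\mathbb EW_2^2(\rho,\gamma)\le CA$.

Write $\ell_z$ for the side of the cell containing the atom $z$, and define

$$
\phi(y)=\sum_z\ell_z^2\,\psi\Big(\frac{y-z}{\ell_z}\Big),\qquad F_t=\int\phi\,d(\rho K_t),\qquad G_t=\int|\nabla\phi|^2d(\rho K_t).
$$

Each point lies in the support of at most $C$ summands. Thus $0\le\phi\le C\delta^2$, and the Hessian of $\phi$ is bounded by a constant $L$ independent of $\delta$.

**Step 2: expectations.** The location of an atom in a cell of side $\ell_j$ has density at most $C\ell_j^{-d}$. Hence $\mathbb E\phi(y)\le C\varepsilon A$ for each $y$, and so $\mathbb EF_1\le C\varepsilon A$. Since $\phi(z)\ge\ell_z^2$ at every atom, $\mathbb EF_0\ge\gamma([0,1]^d)A$. For small $\varepsilon$, therefore,

$$\mathbb EF_0-\mathbb EF_1\ge cA.\tag{13}$$

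To bound $\mathbb EG_t$, draw $x\sim\rho$ and $y\sim K_t(x,\cdot)$. The pair $(x,y)$ is independent of the labels. Given the labels and $(x,y)$, the atoms in cells not containing $x$ keep their original laws. By bounded overlap and the density bound, these atoms contribute at most $C\varepsilon A$.

The atom at $x$, if there is one, contributes at most

$$
C\beta\delta^2\;\mathbb E\sum_j\Big|\nabla\psi\Big(\frac{y-x}{\ell_j}\Big)\Big|^2\le C\beta\delta^2\sup|\nabla\psi|^2\le C\varepsilon A,
$$

because the annuli $\{\ell_j/q<|y-x|<\ell_j\}$ are disjoint. Thus

$$\mathbb EG_t\le C\varepsilon A\quad\text{for every }t.\tag{14}$$

**Step 3: concentration.** Resampling one block $B$ changes $F_t$ by at most $C\delta^2(\delta^d+\rho K_t(B^+))$, where $B^+$ is the $\delta$-neighborhood of $B$. The variable $\rho K_t(B^+)$ is a nonnegative constant plus a sum of independent terms in $[0,\delta^d]$. Its mean is $\gamma K_t(B^+)=\gamma(B^+)\le C\delta^d$, so its second moment is at most $C\delta^{2d}$. There are $\delta^{-d}$ blocks, and the Efron–Stein inequality gives

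$$\operatorname{Var}F_t\le C\delta^{4+d}.\tag{15}$$

**Step 4: length.** Fix a large integer $m$. The function $\mathbb EF_t$ is continuous in $t$. By (13), there are deterministic times $t_0<\dots<t_m$ such that it drops by $cA/m$ from each time to the next. By (15), with probability tending to one as $\delta\to0$, every actual drop $F_{t_j}-F_{t_{j+1}}$ is at least $cA/(2m)$.

Combine this with (14) and Markov's inequality. For small $\delta$, there is a realization with all these drops, with $W_2^2(\rho,\gamma)\le CA$, and with $G_{t_j}\le C\varepsilon A$ for at least half of the indices $j<m$.

Let $W_j=W_2(\rho K_{t_j},\rho K_{t_{j+1}})$. Taylor's formula under an optimal coupling gives

$$F_{t_j}-F_{t_{j+1}}\le\sqrt{G_{t_j}}\,W_j+LW_j^2 .$$

For at least half of the indices it follows that

$$W_j\ge c\min\Big\{\frac1m\sqrt{\frac A\varepsilon},\ \sqrt{\frac A{Lm}}\Big\}.$$

If $m\ge L/\varepsilon$, the first term is the minimum. Summing over $j$ gives $\mathcal L(K,\rho)\ge c\sqrt{A/\varepsilon}$. By assumption, $\mathcal L(K,\rho)\le\kappa\sqrt{CA}$. These bounds are incompatible for small $\varepsilon$. $\square$
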